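# The optimal eigenvector ordering in generalized mean square error minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of the mean square error matrix $(\mathbf{DS}^*\mathbf{QSD}+\mathbf I)^{-1}$ is minimized under a power constraint on $\mathbf S$. Hager, Liu and Wong expressed a solution through the eigenvectors of $\mathbf Q$ and $\mathbf D$ and an unknown permutation of $K$ indices, where $K$ is the smaller of the two ranks. They identified the permutation for sufficiently large and sufficiently small power. We treat arbitrary power.

Some optimal permutation always avoids the patterns 132 and 3412, which leaves the Fibonacci number $F_{2K-1}$ of candidates in place of $K!$. No candidate can be discarded, since each is the only optimum for an open set of data. When the $K$ largest eigenvalues of each matrix are distinct, we characterize exactly the powers at which the two limiting orderings are optimal. Finding an optimal permutation is NP-hard, even for diagonal $\mathbf Q$ and $\mathbf D$ arbitrarily close to the identity. Given the eigenvalues, however, absolute and relative error at most $\epsilon$ can be achieved in $O(K^6/\epsilon^2)$ operations.

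*AMS classification:* 15A42; 90C27; 93E10; 05A05

*Keywords:* Trace; Mean square error; Water filling; Pattern avoidance; NP-hardness; Approximation scheme

## 1. Introduction

We study the problem

$$\min_{\mathbf S}\ \operatorname{tr}(\mathbf{DS}^*\mathbf{QSD}+\mathbf I)^{-1}\quad\text{subject to}\quad \operatorname{tr}(\mathbf S^*\mathbf S)\le P,\quad \mathbf S\in\mathbb C^{m\times n},\tag{1.1}$$

where $\mathbf Q$ and $\mathbf D$ are nonzero Hermitian positive semidefinite matrices and $P>0$. It models the choice of training sequences for a correlated multiple antenna channel with colored interference, and the choice of spreading sequences in a CDMA system [3].

For $\mathbf D=\mathbf I$, the solution is given by water filling [11]. For general $\mathbf D$, Hager, Liu and Wong [3] found a solution of the form $\mathbf S=\mathbf{U\Pi\Sigma V}^*$. Here $\mathbf U$ and $\mathbf V$ hold eigenvectors of $\mathbf Q$ and $\mathbf D$ in decreasing order of the eigenvalues, $\mathbf\Sigma$ is diagonal, and $\mathbf\Pi$ permutes the first $K=\min\{\operatorname{rank}\mathbf Q,\operatorname{rank}\mathbf D\}$ indices. They proved that the identity $\iota$ is optimal for sufficiently small $P$, and the reversal $\rho(i)=K+1-i$ for sufficiently large $P$. For other powers they proposed testing the $K$ permutations that reverse an initial segment. This succeeded in most, but not all, of their experiments.

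The same ordering problem occurs in the work of Katselis et al. [5, Theorem 5], where it is left to a numerical search. Related problems with an additive prior term are easier: the ordering does not depend on the power in [8], and the design problem of [6] has a polynomial algorithm. We know of no earlier theorem that restricts the optimal permutation for (1.1) at intermediate power, or that determines the complexity of finding it.

We show that a permutation is the unique optimum for some instance of (1.1) if and only if it avoids 132 and 3412, and that every instance has an optimal permutation of this kind. For $K=10$, this leaves 4181 of the 3,628,800 permutations. If the $K$ leading eigenvalues of each matrix are distinct, then one comparison decides whether $\iota$ is optimal, and $\binom K2$ comparisons decide whether $\rho$ is optimal. The general problem is NP-hard, but the structure theorem leads to a fully polynomial approximation scheme.

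Our exchange argument starts from the two-variable calculation in [3, Section 5]. The enumeration of our permutation class is known [12]. Another assignment problem whose cross differences take both signs is treated in [9]. The combination of a shape restriction with NP-hardness has a precedent in the scheduling problem of minimizing completion time variance [1].

Section 2 reduces (1.1) to an ordering problem, and Section 3 gives the optimal $\mathbf\Sigma$ in a dual form. Section 4 contains the structure theorem and its converse. Section 5 determines the ranges of large and small power. Section 6 proves hardness, and Section 7 develops the approximation scheme.

## 2. Reduction to an ordering problem

Let $\lambda_1\ge\dots\ge\lambda_m$ and $\delta_1\ge\dots\ge\delta_n$ be the eigenvalues of $\mathbf Q$ and $\mathbf D$, with orthonormal eigenvectors $\mathbf u_j$ and $\mathbf v_i$. For $i,j\le K$, put

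$$a_j=\lambda_j^{-1/2},\qquad b_i=\delta_i^{-1}.$$

Both sequences are nondecreasing. For $\pi$ in the set $\mathscr P_K$ of permutations of $\{1,\dots,K\}$, let $r_i=b_ia_{\pi(i)}$ and

$$\Phi(\pi)=\min\Big\{\sum_{i=1}^K\frac1{1+s_i/r_i^2}:\ s_i\ge0,\ \sum_{i=1}^Ks_i\le P\Big\}.\tag{2.1}$$

Write $\Phi^*=\min_\pi\Phi(\pi)$, and call the minimizing permutations *optimal*.

The reduction of (1.1) to (2.1) is due to [3]. We give a different proof, for a reason explained at the end of this section. We use the classical bounds [10, Chap. 9, H]

$$\sum_i\alpha_i\beta_{k+1-i}\le\operatorname{tr}(\mathbf{AB})\le\sum_i\alpha_i\beta_i\tag{2.2}$$

for $k\times k$ Hermitian positive semidefinite matrices with eigenvalues $\alpha_1\ge\dots\ge\alpha_k$ and $\beta_1\ge\dots\ge\beta_k$. The next proof borrows an idea from the theory of Horn's problem [7]: the spectrum associated with an irreducible pair can be perturbed freely.

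**Lemma 2.1.** *For $\mathbf A$ and $\mathbf B$ as above,*

$$\operatorname{tr}(\mathbf I+\mathbf B^{1/2}\mathbf A\mathbf B^{1/2})^{-1}\ge\min_{\omega\in\mathscr P_k}\sum_{i=1}^k\frac1{1+\alpha_i\beta_{\omega(i)}}.$$

**Proof.** By continuity, we may take both matrices positive definite. Let $\mathbf R=\mathbf B^{1/2}\mathbf A\mathbf B^{1/2}$, and use induction on $k$. The case $k=1$ is trivial. For $k=2$, the left side equals $(2+\operatorname{tr}\mathbf R)/(1+\operatorname{tr}\mathbf R+\det\mathbf R)$. The determinant is fixed by the eigenvalues, and this expression is monotone in $\operatorname{tr}\mathbf R$. The claim follows from (2.2).

For $k\ge3$, replace $\mathbf A$ by a unitary conjugate that minimizes the left side. If $\mathbf A$ and $\mathbf B$ have a common nontrivial invariant subspace, apply the induction hypothesis to it and to its orthogonal complement. Suppose there is no such subspace. Then a Hermitian matrix commuting with both $\mathbf A$ and $\mathbf B$ is scalar. We derive a contradiction.

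The map

$$(\mathbf W_1,\mathbf W_2)\mapsto\mathbf W_1^*\mathbf B^{1/2}\mathbf W_2^*\mathbf A\mathbf W_2\mathbf B^{1/2}\mathbf W_1$$

sends pairs of unitary matrices into the manifold $\mathscr M$ of positive definite matrices with determinant $\det\mathbf R$. The range of its derivative at $(\mathbf I,\mathbf I)$ consists of the matrices

$$[\mathbf R,\mathbf J_1]+\mathbf B^{1/2}[\mathbf A,\mathbf J_2]\mathbf B^{1/2},\qquad \mathbf J_1,\mathbf J_2\text{ skew-Hermitian}.$$

A Hermitian $\mathbf Y$ orthogonal to this range satisfies $[\mathbf Y,\mathbf R]=\mathbf 0$ and $[\mathbf B^{1/2}\mathbf Y\mathbf B^{1/2},\mathbf A]=\mathbf 0$. Since $\mathbf A=\mathbf B^{-1/2}\mathbf R\mathbf B^{-1/2}$, the second identity says $\mathbf{BYR}=\mathbf{RYB}$. Thus the Hermitian matrix $\mathbf{YR}$ commutes with $\mathbf R$ and $\mathbf B$, hence with $\mathbf A$, and is scalar. The range therefore has codimension one. The map is a submersion into $\mathscr M$ at $(\mathbf I,\mathbf I)$, so its image contains a neighborhood of $\mathbf R$ in $\mathscr M$.

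Consequently, the logarithms $y_i$ of the eigenvalues of $\mathbf R$ locally minimize $\sum h(y_i)$, where $h(y)=1/(1+e^y)$, subject to a fixed value of $\sum y_i$. Since $h'(y)=-1/(4\cosh^2(y/2))$, all $|y_i|$ have a common value $y$. The matrix $\mathbf R$ is not scalar, since otherwise $\mathbf A$ would commute with $\mathbf B$. Hence $y>0$ and both signs occur.

Note that $h''(-y)=-h''(y)<0$. After relabeling, either $y_1=y_2=-y$, or $y_1=-y$ and $y_2=y_3=y$. The second derivative in the direction $(1,-1,0,\dots,0)$ in the first case, or $(2,-1,-1,0,\dots,0)$ in the second, equals $-2h''(y)<0$. This contradicts local minimality. □

**Theorem 2.2** ([3]). *The optimal value of (1.1) is $n-K+\Phi^*$. It is attained by*

$$\mathbf S=\sum_{i=1}^K\sqrt{s_i}\,\mathbf u_{\pi(i)}\mathbf v_i^*,\tag{2.3}$$

*where $\pi$ is optimal and $\mathbf s$ solves (2.1).*

**Proof.** Substitution shows that (2.3) is feasible and has the stated cost. Conversely, let $\mathbf S$ be feasible, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\mathbf S^*\mathbf{QS}$. The matrix $\mathbf C=\mathbf Q^{1/2}\mathbf{SS}^*\mathbf Q^{1/2}$ has the same nonzero eigenvalues and vanishes on $\ker\mathbf Q$. Applying (2.2) on the range of $\mathbf Q$, with $\mathbf Q^\dagger$ the pseudoinverse, gives

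$$P\ge\operatorname{tr}(\mathbf Q^\dagger\mathbf C)\ge\sum_{\nu_j>0}\nu_j/\lambda_j.$$

By Lemma 2.1, the cost of $\mathbf S$ is at least $\sum_j(1+\nu_j\delta_{\omega(j)}^2)^{-1}$ for some $\omega\in\mathscr P_n$. Each term different from 1 pairs a positive eigenvalue $\lambda_j$ with a positive eigenvalue $\delta_{\omega(j)}$, using power $\nu_j/\lambda_j$. There are $l\le K$ such terms. Keeping these powers, replace the eigenvalues involved by the $l$ largest of each matrix, in the same relative order. The sum does not increase. Completing the pairing to an element of $\mathscr P_K$ with zero powers gives the lower bound $n-K+\Phi^*$. □

The proof of [3, Theorem 3.1] infers that a matrix $\mathbf R$ is diagonal from the diagonality of $\mathbf R(\mathbf I+\mathbf R)^{-2}$. This step needs further argument, because $x/(1+x)^2$ takes the same value at $x$ and $1/x$. Indeed, if $m=n=K=2$ and $P=2a_1a_2b_1b_2$, then the optimal value is 1, and it is attained by $\sqrt{P/2}\,\mathbf W$ for every unitary $\mathbf W$. Lemma 2.1 avoids this step.

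## 3. The optimal $\mathbf\Sigma$ in dual form

Let $x_+=\max\{x,0\}$, and for $t>0$ define

$$f(x)=(1-x)_+^2,\qquad H_\pi(t)=Pt^2+\sum_{i=1}^Kf(tr_i),\qquad G(\pi)=K-\Phi(\pi).$$

The function $H_\pi$ is strictly convex, with

$$H_\pi'(t)=2t\Big(P-\sum_ir_i(1/t-r_i)_+\Big).\tag{3.1}$$

It has a unique minimizer $t_\pi>0$, which is continuous in the data and decreases to zero as $P$ increases to infinity. The following is the water filling solution of [3, Theorem 4.1], together with its dual value.

**Lemma 3.1.** *We have $G(\pi)=H_\pi(t_\pi)$ and $dG(\pi)/dP=t_\pi^2$. The unique solution of (2.1) is $s_i=r_i(1/t_\pi-r_i)_+$, and the $i$th term of its cost is*

$$e_i=\min\{1,t_\pi r_i\}.$$

**Proof.** The strictly concave function $s\mapsto1-(1+s/r^2)^{-1}-t^2s$ has maximum $f(tr)$ on $s\ge0$, attained at $s=r(1/t-r)_+$. Summation gives $G(\pi)\le H_\pi(t)$ for all $t$. By (3.1), the maximizers at $t=t_\pi$ sum to $P$, so equality holds there and the solution is as stated. Finally, $t_\pi^2$ is a supergradient of $G(\pi)$ with respect to $P$ and is continuous, so it is the derivative. □

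We call index $i$ *active* if $s_i>0$, or equivalently $e_i<1$. We will also use the identity

$$f(tab)+f(ta'b')-f(tab')-f(ta'b)=t(a'-a)(b'-b)\big[t(a+a')(b+b')-2\big],\tag{3.2}$$

valid when the four arguments of $f$ are at most 1.

## 4. Optimal eigenvector ordering for arbitrary power

A permutation *contains* a pattern if some subsequence of $\pi(1),\dots,\pi(K)$ has the same relative order as the pattern. Otherwise it *avoids* the pattern. Let $\mathscr Y_K$ be the set of permutations in $\mathscr P_K$ that avoid 132 and 3412.

A *block* is a product $\mathscr B=[p,q]\times[p',q']$ of two integer intervals of equal length in $[1,K]$. Its *admissible corners* are $(q,q')$, $(p,q')$ and $(q,p')$. Deleting the row and column of a corner leaves a smaller block, possibly empty.

**Lemma 4.1.** *A permutation lies in $\mathscr Y_K$ if and only if its pairs $(i,\pi(i))$ can be generated from $[1,K]^2$ by repeatedly selecting and deleting an admissible corner. Moreover, $|\mathscr Y_K|=F_{2K-1}$, where $F_1=F_2=1$.*

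**Proof.** Let $\pi\in\mathscr Y_K$ and $\pi(l)=K$. If $l=1$ or $l=K$, then $\pi$ uses an admissible corner. Otherwise, avoidance of 132 makes every entry before position $l$ larger than every entry after it. Avoidance of 3412 then makes the entries after position $l$ decreasing, so $\pi(K)=1$. Deleting a corner preserves avoidance. Conversely, an entry that is last and largest, first and largest, or last and smallest cannot take part in either pattern. Induction proves the first claim.

For $K\ge2$, the only admissible corners that can occur together are $(1,K)$ and $(K,1)$. Thus $y_K=|\mathscr Y_K|$ satisfies $y_K=3y_{K-1}-y_{K-2}$ with $y_0=y_1=1$. □

We first work under the nondegeneracy condition

$$a_1<\dots<a_K\quad\text{and}\quad b_1<\dots<b_K.\tag{4.1}$$

**Lemma 4.2.** *Assume (4.1). Let $\pi\in\mathscr P_K$, and let $i<j$ with at least one of $i,j$ active. If*

$$(\pi(j)-\pi(i))(e_i+e_j-1)<0,$$

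*then exchanging $\pi(i)$ and $\pi(j)$ strictly decreases $\Phi$.*

**Proof.** Put $\bar P=s_i+s_j>0$, $w=r_ir_j$ and $r=\min\{r_i,r_j\}$. The sum $e_i+e_j$ is the optimal cost for these two indices with power $\bar P$. By Lemma 3.1, this cost is

$$\psi(r)=\begin{cases}1+\dfrac{2w-\bar P}{\bar P+r^2+w^2/r^2}&\text{if }\bar P>w-r^2,\\[2ex]1+\dfrac{r^2}{\bar P+r^2}&\text{otherwise.}\end{cases}$$

For fixed $w$ and $\bar P$, the function $\psi$ is continuous on $(0,\sqrt w]$. If $\bar P<2w$, it exceeds 1 and is strictly increasing. If $\bar P>2w$, it is less than 1 and strictly decreasing. If $\bar P=2w$, it equals 1.

The exchange leaves $w$ unchanged, and $r$ is strictly smaller in the arrangement with $\pi(i)<\pi(j)$. That arrangement is therefore strictly better when $e_i+e_j>1$, and strictly worse when $e_i+e_j<1$. □

**Theorem 4.3.** *For all $\mathbf Q$, $\mathbf D$ and $P$, there is an optimal permutation $\pi\in\mathscr Y_K$ such that*

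$$(\pi(j)-\pi(i))(e_i+e_j-1)\ge0\quad\text{for all }i<j.\tag{4.2}$$

*In particular, (1.1) has a solution (2.3) with $\pi\in\mathscr Y_K$.*

**Proof.** Assume (4.1). Take an optimal permutation and sort its values at the inactive positions in increasing order. The same vector $\mathbf s$ gives the same cost, so the new permutation $\pi$ is optimal, with the same $s_i$ and $e_i$. Condition (4.2) holds for two inactive indices by construction, and for all other pairs by Lemma 4.2.

Suppose positions $i<j<k$ form the pattern 132. Then $e_i+e_j\ge1\ge e_j+e_k$. Hence $k$ is active and $e_i\ge e_k$. But $r_i<r_k$, which gives $e_i<e_k$, a contradiction.

Suppose positions $i<j<k<l$ form the pattern 3412. Then

$$e_i+e_j\ge1,\qquad e_k+e_l\ge1,\qquad e_j+e_l\le1.$$

The last inequality makes $j$ and $l$ active. Since $r_i<r_j$ and $r_k<r_l$, we have $e_i<e_j$ and $e_k<e_l$. Thus

$$2\le e_i+e_j+e_k+e_l<2(e_j+e_l)\le2,$$

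which is again impossible. So $\pi\in\mathscr Y_K$.

In general, approximate $\mathbf a$ and $\mathbf b$ by sequences satisfying (4.1). Along a subsequence, the permutation just constructed is constant. Since $\Phi$ and the $e_i$ are continuous in the data, its optimality and (4.2) pass to the limit. □

**Corollary 4.4.** *Let $K\ge2$.*

(a) *If $\Phi^*<1$ or $P>K/(\lambda_K\delta_K^2)$, then $\rho$ is optimal.*

(b) *If $\Phi^*>K-1$ or $P<2/(\delta_1\delta_2\sqrt{\lambda_1\lambda_2})$, then $\iota$ is optimal.*

**Proof.** Take $\pi$ from Theorem 4.3. It suffices to show that all $e_i+e_j<1$ in case (a), and all $e_i+e_j>1$ in case (b). This is immediate from the hypotheses on $\Phi^*$.

Put $R=a_Kb_K$. If $1/t_\pi\le2R$, then $s_i\le r_i(2R-r_i)\le R^2$ for all $i$. Thus $P>KR^2$ forces every $e_i<1/2$.

Finally, $e_i+e_j-1$ has the sign of $r_i^2r_j^2-s_is_j$. If $P<2a_1a_2b_1b_2$, then $s_is_j\le P^2/4<r_i^2r_j^2$. □

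The class in Theorem 4.3 cannot be reduced, even for matrices near the identity.

**Theorem 4.5.** *Let $\pi\in\mathscr Y_K$ and $0<\eta\le1/4$. There is a nonempty open set of data $(\mathbf a,\mathbf b,P)$, satisfying (4.1) and with all $a_j,b_i\in(1-\eta,1+\eta)$, for which $\pi$ is the only optimal permutation.*

**Proof.** We first show, by induction on $K$ and for every $\eta$, that $\mathbf a$ and $\mathbf b$ can be chosen so that $\pi$ is the unique maximizer of

$$L(\omega)=\sum_if(b_ia_{\omega(i)}/2).$$

The case $K=1$ is trivial. For $K\ge2$, let $\theta=\eta/2$ and select an admissible corner used by $\pi$. According as it is $(K,K)$, $(1,K)$ or $(K,1)$, assign to its row and column the values

$$(b^*,a^*)=(1+\theta,1+\theta),\quad(1-\theta,1+\theta),\quad\text{or}\quad(1+\theta,1-\theta).$$

In each case,

$$(a^*-a)(b^*-b)\big[(a^*+a)(b^*+b)-4\big]>0\tag{4.3}$$

at $a=b=1$. Hence (4.3) holds for all $a,b\in(1-\eta',1+\eta')$, for some $0<\eta'<\theta$. Choose the other values in this interval by applying the induction hypothesis to $\pi$ with its corner deleted.

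If a permutation does not pair $b^*$ with $a^*$, then the exchange that pairs them strictly increases $L$, by (3.2) and (4.3). Every maximizer therefore uses this corner, and by induction equals $\pi$.

Now set $P=\sum r_i(2-r_i)>0$, with the $r_i$ belonging to $\pi$. By (3.1), $t_\pi=1/2$. For $\omega\ne\pi$,

$$G(\omega)\le H_\omega(1/2)<H_\pi(1/2)=G(\pi).$$

The strict inequalities $G(\omega)<G(\pi)$ persist for nearby data. □

For $K\ge3$, we have $F_{2K-1}>K$. Thus the class of $K$ permutations proposed in [3] misses the optimum on an open set of data.

## 5. The exact ranges of large and small power

Throughout this section, $K\ge2$ and (4.1) holds. For $1\le i,j<K$, define

$$M_{ij}(t)=f(tb_ia_j)+f(tb_{i+1}a_{j+1})-f(tb_ia_{j+1})-f(tb_{i+1}a_j).$$

Let $N_\pi(i,j)$ count the $l\le i$ with $\pi(l)\le j$. By telescoping,

$$f(tb_la_k)=\sum_{i=l}^{K-1}\sum_{j=k}^{K-1}M_{ij}(t)+f(tb_la_K)+f(tb_Ka_k)-f(tb_Ka_K).$$

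Summing over the pairs of two permutations gives

$$H_\pi-H_\omega=\sum_{i,j<K}\big(N_\pi(i,j)-N_\omega(i,j)\big)M_{ij}.\tag{5.1}$$

Consider two pairings of a block $\mathscr B=[p,q]\times[p',q']$ with $k\ge2$ rows. The *reversed* pairing is decreasing. The *shifted* pairing uses $(q,q')$ and is decreasing on the remaining rows. Let $\Gamma_{\mathscr B}(t)$ be the sum of $f(tb_ia_j)$ over the shifted pairing minus the sum over the reversed pairing.

With rows and columns numbered from 1 to $k$, the counts $N(i,j)$ for the shifted and reversed pairings are $(i+j-k+1)_+$ and $(i+j-k)_+$, for $i,j<k$. In the original numbering, (5.1) therefore yields

$$\Gamma_{\mathscr B}=\sum\big\{M_{ij}:\ i<q,\ j<q',\ i+j\ge p+q'-1\big\}.\tag{5.2}$$

**Lemma 5.1.** *Let $1/t'_{\mathscr B}$ be the smallest product $b_ia_j$ in either pairing of $\mathscr B$. There is $t_{\mathscr B}\in(0,t'_{\mathscr B})$ such that $\Gamma_{\mathscr B}$ is negative on $(0,t_{\mathscr B})$, positive on $(t_{\mathscr B},t'_{\mathscr B})$, and zero on $[t'_{\mathscr B},\infty)$. Moreover, $\Gamma_{\mathscr B}'(t_{\mathscr B})>0$.*

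**Proof.** Number the rows and columns from 1 to $k$. Put $x_l=b_la_{k+1-l}$ for $l\le k$, and $x_l'=b_la_{k-l}$ for $l<k$. Then $x_l'<\min\{x_l,x_{l+1}\}$ and $\bar x:=\max x_l<b_ka_k$. Consider

$$\gamma(u)=u^2\Gamma_{\mathscr B}(1/u)=(u-b_ka_k)_+^2+\sum_{l<k}(u-x_l')_+^2-\sum_{l\le k}(u-x_l)_+^2.$$

It vanishes for $u\le\min x_l'=1/t'_{\mathscr B}$.

Suppose $\min x_l'<u\le\bar x=x_{l_0}$. The term for $x_{l_0}$ vanishes. Comparing $x_l$ with $x_l'$ for $l<l_0$, and with $x_{l-1}'$ for $l>l_0$, shows that $\gamma(u)>0$.

On $[\bar x,\infty)$, the function $\gamma$ is continuously differentiable and concave. For $u\ge b_ka_k$ it is affine with slope $-2(b_ka_k+\sum x_l'-\sum x_l)$, which is negative by the rearrangement inequality. Thus $\gamma$ has exactly one zero beyond $\bar x$, and its derivative there is negative. □

**Lemma 5.2.** *Suppose $H_\omega-H_{\omega'}=\Gamma_{\mathscr B}$. Then $G(\omega)<G(\omega')$ for all sufficiently large $P$. If $G(\omega)\le G(\omega')$ and $\min\{t_\omega,t_{\omega'}\}<t'_{\mathscr B}$ at the power $P_0$, then $G(\omega)<G(\omega')$ for all $P>P_0$.*

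**Proof.** Let $d(P)=G(\omega)-G(\omega')$. We have $d(P)\le\Gamma_{\mathscr B}(t_{\omega'})$, which is negative for large $P$.

Suppose $d(P)=0$ for some $P\ge P_0$. If $t_\omega=t_{\omega'}$, then $\Gamma_{\mathscr B}$ and its derivative both vanish at a point below $t'_{\mathscr B}$, contrary to Lemma 5.1. So the minimizers differ, and strict convexity gives

$$\Gamma_{\mathscr B}(t_\omega)<0<\Gamma_{\mathscr B}(t_{\omega'}).$$

Hence $t_\omega<t_{\omega'}$ and $d'(P)=t_\omega^2-t_{\omega'}^2<0$. Since $d(P_0)\le0$ and $d'$ is negative at every zero of $d$ in $[P_0,\infty)$, the claim follows. □

For $p<q$, let $\rho_{pq}$ be obtained from $\rho$ by moving the entry in position $p$ to position $q$ and shifting the entries in positions $p+1,\dots,q$ one place to the left.

**Theorem 5.3.** *Assume $K\ge2$ and (4.1). The reversal $\rho$ is optimal if and only if*

$$\Phi(\rho)\le\Phi(\rho_{pq})\quad\text{for all }1\le p<q\le K.\tag{5.3}$$

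*The powers for which this holds form an interval $[P_+,\infty)$ with $0<P_+<\infty$.*

**Proof.** Necessity is clear. Assume (5.3), and let $r_i$ and $e_i$ refer to $\rho$. Since $\rho_{i,i+1}$ is an adjacent exchange, Lemma 4.2 gives $e_i+e_{i+1}\le1$ whenever $i$ or $i+1$ is active. Both are then active. Some index is active, so

$$\text{all indices are active, and }e_i+e_{i+1}\le1\text{ for all }i<K.\tag{5.4}$$

If $i+j=K-1$, then $t_\rho b_{i+1}a_{j+1}=e_{i+1}<1$. Comparing terms also gives

$$t_\rho(b_i+b_{i+1})(a_j+a_{j+1})<t_\rho(r_i+2r_{i+1}+r_{i+2})\le2.$$

These bounds persist when $i$, $j$ or $t$ decreases. By (3.2),

$$M_{ij}(t)<0\quad\text{whenever }i+j<K\text{ and }t\le t_\rho.\tag{5.5}$$

Take $\pi\in\mathscr Y_K$ with $\pi\ne\rho$, and generate it as in Lemma 4.1. The corners $(p,q')$ and $(q,p')$ belong to the reversed pairing of the current block, and deleting either leaves a reversed pairing. By induction on the block size,

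$$H_\pi-H_\rho=\sum\Gamma_{\mathscr B},$$

where the sum runs over the blocks with at least two rows at which $(q,q')$ is selected. There is at least one such block. The first has $p+q'=K+1$, and all have $p+q'\le K+1$.

In the expansion (5.2) of such a block, the terms with $i+j\ge K$ sum to $H_{\rho_{K+1-q',\,q}}-H_\rho$ if $K+1-q'<q$. Otherwise there are no such terms. The former case holds for the first block. By (5.5), the remaining terms are negative for $t\le t_\rho$. Hence

$$H_\pi(t)\le H_\rho(t)+\sum_{l=1}^k\Gamma_l(t)\quad\text{for }t\le t_\rho,\tag{5.6}$$

where $k\ge1$, $\Gamma_l=H_{\omega_l}-H_\rho$, and each $\omega_l$ is one of the $\rho_{pq}$. Each $\Gamma_l$ has the form $\Gamma_{\mathscr B}$, with $t_\rho<t'_{\mathscr B}$ by (5.4).

For each $l$, there is $t_l\le t_\rho$ with $H_{\omega_l}(t_l)\le G(\rho)$. If $\Gamma_l(t_\rho)\le0$, take $t_l=t_\rho$. Otherwise, Lemma 5.1 shows that $H_{\omega_l}>G(\rho)$ on $[t_\rho,\infty)$, and by (5.3) we may take $t_l=t_{\omega_l}<t_\rho$. In either case $\Gamma_l(t_l)\le0$, so Lemma 5.1 gives $\Gamma_l\le0$ on $(0,t_l]$.

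Relabel so that $t_1$ is the smallest of the $t_l$. By (5.6),

$$G(\pi)\le H_\pi(t_1)\le H_\rho(t_1)+\Gamma_1(t_1)=H_{\omega_1}(t_1)\le G(\rho).$$

Theorem 4.3 now shows that $\rho$ is optimal.

By (5.4) and Lemma 5.2, condition (5.3) holds for large $P$ and persists when $P$ increases. It is a closed condition. It fails for small $P$, because all $e_i$ then approach 1, contrary to (5.4). □

**Theorem 5.4.** *Assume $K\ge2$ and (4.1), and let $\tau$ be the transposition of 1 and 2. The identity $\iota$ is optimal if and only if $\Phi(\iota)\le\Phi(\tau)$. The powers for which this holds form an interval $(0,P_-]$ with $0<P_-<\infty$.*

**Proof.** Necessity is clear. Suppose $G(\tau)\le G(\iota)$, and put $t=t_\tau$. Then

$$M_{11}(t)=H_\iota(t)-H_\tau(t)\ge G(\iota)-G(\tau)\ge0.$$

We claim that $M_{ij}(t)\ge0$ for all $i,j$. Write

$$M_{ij}(t)=\phi(ta_j)-\phi(ta_{j+1}),\qquad \phi(x)=f(xb_i)-f(xb_{i+1}).$$

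For $x\le1/b_{i+1}$, we have $\phi(x)=x(b_{i+1}-b_i)(2-x(b_i+b_{i+1}))$. For larger $x$, we have $\phi(x)=f(xb_i)$. Thus $\phi$ strictly increases up to $1/(b_i+b_{i+1})$ and is nonincreasing afterwards. If $M_{ij}(t)\ge0$, then $ta_{j+1}$ lies beyond this peak, so $M_{i,j+1}(t)\ge0$. By symmetry, $M_{i+1,j}(t)\ge0$ as well. This proves the claim.

Let $\pi\in\mathscr Y_K$ with $\pi\ne\iota$. Avoidance of 132 implies $\pi(1)\ne1$, so $N_\pi(1,1)=0=N_\tau(1,1)$. For all other $(i,j)$, we have $N_\pi(i,j)\le\min\{i,j\}=N_\tau(i,j)$. By (5.1),

$$G(\pi)\le H_\pi(t)\le H_\tau(t)=G(\tau)\le G(\iota).$$

Hence $\iota$ is optimal by Theorem 4.3.

Finally, $H_\iota-H_\tau=\Gamma_{\mathscr B}$ for $\mathscr B=[1,2]^2$, and $t_\iota<1/(a_1b_1)=t'_{\mathscr B}$ at every power. By Lemma 5.2, the condition $G(\iota)\ge G(\tau)$ fails for large $P$ and persists when $P$ decreases. It is closed, and it holds for small $P$ by Corollary 4.4. □

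## 6. Hardness for intermediate power

We reduce from the NP-complete problem PARTITION [2]: given positive integers $w_1,\dots,w_k$, decide whether $\sum\sigma_lw_l=0$ for some signs $\sigma_l\in\{-1,1\}$.

**Theorem 6.1.** *Fix a rational $\eta\in(0,1/4]$. Consider (1.1) with $m=n$,*

$$\mathbf Q=\operatorname{diag}(a_j^{-2}),\qquad\mathbf D=\operatorname{diag}(b_i^{-1}),$$

*where $P$ and all $a_j,b_i\in(1-\eta,1+\eta)$ are rationals given in binary. It is NP-complete to decide whether the optimal value is at most $n/2$. Consequently, finding an optimal permutation is NP-hard.*

**Proof.** For a given $\pi$, the rational numbers $t_\pi$ and $\Phi(\pi)$ can be computed in polynomial time by sorting the $r_i$ and trying each possible number of active indices. So the decision problem is in NP, and an optimal permutation would answer it.

Given an instance of PARTITION, set $n=K=2k$, $W=\sum w_l$, $\theta=\eta/(k+1)$ and $\zeta=\theta/(2k+2)$. For $1\le l\le k$, define

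$$\alpha_l=1+l\zeta,\qquad\beta_l=1/\alpha_l,\qquad x_l=\frac{\zeta w_l}{3lW},\qquad y_l=l\theta.$$

The $a_j$ are the numbers $\alpha_l\pm x_l$, and the $b_i$ are the numbers $\beta_l\pm y_l$, each list being sorted. We say these four numbers have *level* $l$.

All $a_j$ lie in $(1,1+\theta/2)$, and those of lower level are smaller, because $x_l\le\zeta/3$. Also $\beta_l\in(1-\theta/2,1)$. Hence all $a_j$ and $b_i$ lie in $(1-\eta,1+\eta)$, and (3.2) applies at $t=1/2$.

Suppose $b$ has level $l$ and $b'$ has level $l'>l$. For any two entries $a,a'$ of $\mathbf a$,

$$(b'-b)\big[(a+a')(b+b')-4\big]>0.\tag{6.1}$$

Indeed, if $b'=\beta_{l'}+y_{l'}$, then $b'>b$, $b+b'>2$ and $a+a'>2$. If $b'=\beta_{l'}-y_{l'}$, then $b'<b$ and $(a+a')(b+b')<(2+\theta)(2-\theta)<4$.

By (3.2) and (6.1), a permutation maximizing $H_\pi(1/2)$ must give $b$ a smaller partner than $b'$. It therefore pairs numbers of equal level. Such a permutation is described by signs $\sigma_l$, with $\beta_l+y_l$ paired to $\alpha_l+\sigma_lx_l$ and $\beta_l-y_l$ paired to $\alpha_l-\sigma_lx_l$. Put

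$$z=\sum_l\sigma_lx_ly_l=\frac{\zeta\theta}{3W}\sum_l\sigma_lw_l,\qquad Y=2\sum_l(\alpha_l^2+x_l^2)(\beta_l^2+y_l^2).$$

Since $\alpha_l\beta_l=1$, expansion gives

$$\sum_ir_i=2k+2z,\qquad\sum_ir_i^2=Y+8z.$$

Choose $P=4k-Y$. Then $P-4z=\sum r_i(2-r_i)>0$ for every choice of signs. Averaging over two opposite choices shows that $P>0$. All the data are computable in polynomial time.

For every permutation that preserves levels,

$$H_\pi(1/2)=\frac P4+2k-(2k+2z)+\frac{Y+8z}4=k,\qquad H_\pi'(1/2)=4z.$$

Every other permutation has $H_\pi(1/2)<k$. By Lemma 3.1, $G(\pi)\le k$ for all $\pi$, with equality exactly when $\pi$ preserves levels and $z=0$. The optimal value $2k-\max_\pi G(\pi)$ is therefore at most $k=n/2$ if and only if the PARTITION instance has a solution. □

In these instances, $\Phi^*$ is a rational number of polynomial length. Thus, unless $\mathsf P=\mathsf{NP}$, it cannot be approximated to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

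## 7. Computation

Theorem 4.3 gives an exact algorithm with $F_{2K-1}=O(2.62^K)$ water filling calculations. The description by corners also permits dynamic programming. We combine it with rounding, as is customary for the restricted shortest path problem [4].

**Theorem 7.1.** *Given $\lambda_1,\dots,\lambda_K$, $\delta_1,\dots,\delta_K$, $P$ and $0<\epsilon\le1$, one can find $\pi\in\mathscr Y_K$ satisfying*

$$\Phi(\pi)-\Phi^*\le\epsilon\min\{1,\ \Phi^*,\ K-\Phi^*\}\tag{7.1}$$

*with $O(K^6/\epsilon^2)$ arithmetic operations and comparisons. For rational data, the running time is polynomial in the input length and $1/\epsilon$.*

**Proof.** Assume $K\ge2$, and let $J=\lceil2K/\epsilon\rceil$. For $d\in\{1,\dots,J\}$, the pair $(i,j)$ attains error $d/J$ with power

$$c_{ij}(d)=\frac{J/d-1}{\lambda_j\delta_i^2}.$$

For a block $\mathscr B$ and an integer $h\le KJ$, let $E(\mathscr B,h)$ be the least power that gives total error $h/J$. The minimum is over pairings generated by admissible corners, with every individual error on this grid. It is $+\infty$ if no such choice exists. Then $E(\emptyset,0)=0$, $E(\emptyset,h)=+\infty$ for $h\ne0$, and

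$$E(\mathscr B,h)=\min\big\{c_{ij}(d)+E(\mathscr B\ominus(i,j),h-d)\big\}.$$

Here $(i,j)$ ranges over the admissible corners, $1\le d\le J$, and $\ominus$ denotes deletion of the corner's row and column. There are $O(K^3)$ blocks and $O(KJ)$ relevant values of $h$, so the table takes $O(K^4J^2)$ operations. Each finite entry is a sum of at most $K$ numbers $c_{ij}(d)$, and so has polynomial length for rational data.

Let $\hat h$ be the least $h$ with $E([1,K]^2,h)\le P$. It exists, because $h=KJ$ requires no power. Put $\hat\Phi=\hat h/J$, and recover a corresponding permutation $\hat\pi$ by backtracking.

By Theorem 4.3 and Lemma 4.1, some optimal permutation is generated by admissible corners. Rounding its errors up to the grid does not increase the power. Hence

$$\Phi^*\le\Phi(\hat\pi)\le\hat\Phi\le\Phi^*+K/J\le\Phi^*+\epsilon/2.$$

If $\hat\Phi<1$, return $\rho$. If $\hat\Phi>K-1+\epsilon/2$, return $\iota$. In both cases the answer is exactly optimal by Corollary 4.4. Otherwise, both $\Phi^*$ and $K-\Phi^*$ are at least $1-\epsilon/2\ge1/2$, and $\hat\pi$ satisfies (7.1). □

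By Theorem 2.2, the associated matrix (2.3) has absolute and relative error at most $\epsilon$ in (1.1). It also achieves at least the fraction $1-\epsilon$ of the largest possible reduction from the cost $n$ of $\mathbf S=\mathbf 0$.

## 8. Conclusions

The permutation in the solution $\mathbf S=\mathbf{U\Pi\Sigma V}^*$ of (1.1) can always be chosen to avoid 132 and 3412. These $F_{2K-1}$ permutations form the smallest class that contains an optimum for all data. When the leading $K$ eigenvalues of each matrix are distinct, the identity and the reversal are optimal on intervals $(0,P_-]$ and $[P_+,\infty)$, and Theorems 5.3 and 5.4 decide membership in these intervals.

The permutation can be found by sorting when $\mathbf Q$ or $\mathbf D$ is the identity, but finding it is NP-hard when both are merely close to the identity. The hardness concerns high accuracy only: from the eigenvalues, a solution with error at most $\epsilon$ can be computed with a number of operations polynomial in $K$ and $1/\epsilon$.
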